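# Independence of inequivalent rational root-finding algorithms on complex polynomials of large degree

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Competing iterative algorithms are usually compared through convergence balls or numerical tests. We ask whether the outcomes of some algorithms can force the outcome of another. The algorithms considered iterate a rational function of the current point and of the coefficients of a complex polynomial of degree $d$, and converge locally to every root of a generic polynomial. Two of them are called equivalent if suitable iterates satisfy the Levin–Przytycki identities, in which case their basins coincide. We prove that $k$ pairwise inequivalent algorithms are independent when $d\ge 3k+1$: one can prescribe for each algorithm either the root it finds or that it fails, and each of the $(d+1)^k$ prescriptions is realized on an open set of polynomials and common starting points. Sufficiently large iteration counts can be prescribed at the same time. For two inequivalent algorithms and $d\ge5$, each succeeds on an open set where the other fails. This applies to two well-known competing algorithms of order six.

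*2020 Mathematics Subject Classification.* 65H04, 65J15, 37F46, 37P30.

*Key words and phrases.* Competing algorithms, basin of attraction, purely iterative algorithm, bifurcation current.

## 1. INTRODUCTION

Let $F$ be a Fréchet differentiable operator between Banach spaces. Many iterative algorithms are available for the equation

$$F(x)=0,\tag{1.1}$$

and order and cost often fail to distinguish between them. A typical pair is formed by the algorithm of Cordero et al. [4],

$$\begin{aligned}y_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\\ z_n&=x_n-\tfrac12Q_n^{-1}(3F'(y_n)+F'(x_n))F'(x_n)^{-1}F(x_n),\\ x_{n+1}&=z_n-2Q_n^{-1}F(z_n),\end{aligned}\tag{1.2}$$

and that of Esmaeili and Ahmadi [8],

$$\begin{aligned}y_n&=x_n-F'(x_n)^{-1}F(x_n),\\ z_n&=y_n+\tfrac13F'(x_n)^{-1}F(x_n)-\tfrac23Q_n^{-1}F(x_n),\\ x_{n+1}&=z_n-\tfrac13F'(x_n)^{-1}F(z_n)-\tfrac43Q_n^{-1}F(z_n),\end{aligned}\tag{1.3}$$

where $Q_n=3F'(y_n)-F'(x_n)$. They have the same cost, and both have order six on scalar equations.

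G. Argyros, M. Argyros, I. K. Argyros and George [1] asked for a theoretical comparison of such algorithms, and obtained convergence balls for (1.2) and (1.3) under common conditions. A ball is only an inner estimate of the set of successful starting points. These sets themselves are commonly compared by pictures [18]. This leaves a basic question. Can one algorithm converge whenever another does? More generally, can the outcomes of several algorithms restrict the outcome of a further one?

In low degree the answer is yes. Newton's method for $z^3-2z+2$ has the attracting cycle $\{0,1\}$, so it fails on an open set of cubics and starting points. McMullen [13] found a rational algorithm that converges for almost every cubic and starting point. In degree three, therefore, one algorithm is strictly better than another.

We show that no such comparison survives in higher degree. We work with the purely iterative algorithms of Smale [16] for complex polynomials of degree $d$, and require only local convergence to the roots. Their order and cost are arbitrary, and they may be designed for the particular degree. There is one obvious source of dependence: an algorithm has the same basins as its second iterate, and more generally as any algorithm *equivalent* to it in the sense of (2.1) below. Our results say that in large degree there is no other.

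- If $k$ algorithms are pairwise inequivalent and $d\ge3k+1$, then every combination of limits and failures occurs on an open set of polynomials and starting points. All combinations occur arbitrarily near a single problem, with any sufficiently large iteration counts (Theorem 2.1).
- If $d\ge5$, then two algorithms either have the same basins, or each succeeds on an open set where the other fails (Theorem 2.2).

The closest earlier result is McMullen's theorem [13] that no purely iterative algorithm is generally convergent for $d\ge4$. It corresponds to $k=1$, and we use his rigidity theorem. Failure on open sets has since been proved for simultaneous root finders [11, 15]. These results concern one algorithm at a time. Two fixed rational maps with the same measure of maximal entropy were described by Levin and Przytycki [12] and Ye [19]. DeMarco and Mavraki [6] studied common preperiodic points in families of pairs of maps.

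Several ideas in the proof are borrowed. The comparison of two dynamical systems through arithmetic equidistribution follows Baker and DeMarco [2]. Rescaling at a parameter where an orbit lands on a repelling cycle goes back to Tan Lei [17], and transversal parameters of this kind are used in [3, 6, 7]. The new step is Lemma 2.5, which plays an attracting cycle against a repelling one to pass from pairwise to joint independence. For fixed maps, a reduction of joint relations to pairwise ones was obtained by other means in [10].

Section 2 contains the analysis, Section 3 the examples and Section 4 the conclusions.

## 2. INDEPENDENCE OF OUTCOMES

We begin with the definitions and the conditions. Let $d\ge3$ and $p_\zeta(z)=(z-\zeta_1)\cdots(z-\zeta_d)$ for $\zeta\in\mathbb C^d$. A *problem* is a pair $(\zeta,z)\in\mathbb C^d\times\mathbb C$.

An *algorithm* is a complex rational function $f$ of $z$ and of the coefficients of $p_\zeta$ such that, for $\zeta$ in a nonempty Zariski open set, every $\zeta_j$ is an attracting fixed point of $f_\zeta:\mathbb P^1\to\mathbb P^1$. "Attracting" includes superattracting, and powers of maps denote iterates.

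The algorithm has *outcome* $j\in\{1,\dots,d\}$ on $(\zeta,z)$ if $f_\zeta^n(z)\to\zeta_j$. It has *outcome* $0$ if the orbit tends to an attracting cycle of period at least two. Its *$\varepsilon$-count* is the least $n$ with $\min_j|f_\zeta^n(z)-\zeta_j|<\varepsilon$.

Algorithms $f,g$ are *equivalent* if some iterates $A=f^r$ and $B=g^s$, with $r,s\ge1$, satisfy identically

$$A\circ B=A\circ A,\qquad B\circ A=B\circ B.\tag{2.1}$$

Then $A\circ B^n=A^{n+1}$, so $B^n(z)\to\zeta_j$ implies $A^n(z)\to\zeta_j$, and conversely by symmetry. Thus equivalent algorithms have the same basins for all $\zeta$ in a nonempty Zariski open set.

We assume the following conditions (A).

**(a1)** $f_1,\dots,f_k$ are algorithms for the same degree $d$.

**(a2)** No two of them are equivalent.

**(a3)** $J\subset\{1,\dots,k\}$ and $|J|\le d-3$.

The set $J$ lists the algorithms that may be required to fail. A vector $\sigma\in\{0,\dots,d\}^k$ is *admissible* if $\sigma_i\ne0$ for $i\notin J$.

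Fix a nonempty Zariski open $S\subset\mathbb C^d$ on which the roots are distinct, each $f_i$ has its generic degree, and every root is attracting and has a preimage other than itself under each $f_i$. The last requirement can be met. Otherwise, by symmetry, all $d\ge3$ roots would be totally invariant, whereas a rational map of degree at least two has at most two such points. The degrees are at least two because there are several attracting fixed points. We use the classical facts of complex dynamics in [14] freely.

### Known results

A *variety* is smooth, irreducible and quasi-projective over $\mathbb C$. A *family* over a variety $W$ is an algebraic family $(f_x)_{x\in W}$ of rational maps of constant degree $D\ge2$. A *marked point* is a morphism $a:W\to\mathbb P^1$. Put $a_n(x)=f_x^n(a(x))$. The point $a$ is *persistently preperiodic* if $a_n\equiv a_{n'}$ for some $n\ne n'$. The point $a(x)$ is *prerepelling* if some $a_N(x)$ is a repelling periodic point.

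For a local homogeneous lift $\tilde f_x$, the function $G_f(x,Z)=\lim D^{-n}\log\|\tilde f_x^n(Z)\|$ is continuous and plurisubharmonic for $Z\in\mathbb C^2\setminus\{0\}$. The *bifurcation current* of $(f,a)$ is

$$T_f=D^{-n}\,dd^c\,G_f(x,\tilde a_n(x)),\tag{2.2}$$

where $\tilde a_n$ is a local holomorphic lift of $a_n$. It does not depend on $n$ or on the lifts; see [6, §§2.5–2.6].

Since its potentials are continuous, $T_f$ gives no mass to proper analytic subsets. It can be pulled back by any holomorphic map, the pullback depends continuously on the map, and it is the current of the pulled-back pair. We keep the symbol $T_f$ for pullbacks. For a fixed map and $a(z)=z$, it is the measure of maximal entropy. A *multiple* of $T_f$ means $cT_f$ with a constant $c\ge0$.

We need four theorems.

**(K1)** (McMullen [13].) If the periods of the attracting cycles in a family are bounded, then either all its members are conjugate or all are Lattès maps.

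**(K2)** (DeMarco [5]; see [6, §2.6 and Theorem 2.4] for this form.) Suppose that the pairs $(f_x,a(x))$ are not all Möbius conjugate. Then $T_f=0$ if and only if $a$ is persistently preperiodic. If it is not, then $a(x)$ is prerepelling for some $x$.

**(K3)** (Yuan and Zhang [20]; Gauthier [9, Theorem 3].) Let $W$ be a curve, let $W,f,a$ be defined over a number field, and let $T_f\neq0$. If $t_n\in W(\overline{\mathbb Q})$ are distinct and each $a(t_n)$ is preperiodic, then the Galois orbits of the $t_n$ equidistribute to $T_f/T_f(W)$.

**(K4)** (Levin and Przytycki [12]; Ye [19, Theorem 1.7].) Suppose that two rational maps of degree at least two have the same measure of maximal entropy, and that neither is conjugate to a power, $\pm$Chebyshev or Lattès map. Then some of their iterates satisfy (2.1).

The special maps in (K1) and (K4) have at most two attracting fixed points, so they do not occur over $S$.

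### The space of test problems

**Lemma 2.1.** *There are a variety $V$ of dimension $d-3-|J|$ and a morphism $\zeta:V\to S$ with finite fibers and with $\zeta_1,\zeta_2,\zeta_3$ constant, such that the following hold.*

(i) *For $i\in J$ there is a marked point $b_i$ that is everywhere an attracting periodic point of $f_i$, of constant exact period at least three. We call the roots, and the cycle of $b_i$ if $i\in J$, the attractors of $f_i$.*

(ii) *At some point of $V$ the measures of maximal entropy of $f_1,\dots,f_k$ are pairwise distinct.*

(iii) *There is $\ell_0\ge1$ such that, for each attractor of each $f_i$, the points that first reach it after exactly $\ell_0$ steps form a finite unramified covering of $V$ with at least $2\deg f_i-1$ sheets.*

*Proof.* For each pair of algorithms and each $r,s$, the identities (2.1) define a Zariski closed subset of $S$, which is proper by (a2). Let $E$ be the union of these countably many sets. Choose $\zeta^*\in S\setminus E$, and start with

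$$V=\{\zeta\in S:\zeta_j=\zeta_j^*,\ j=1,2,3\}.$$

We shall modify $V$, keeping its image not contained in $E$. By Baire's theorem, the points of $V$ not lying over $E$ are then dense.

Suppose that $\dim V\ge1$, and let $i\in J$. The maps $f_{i,s}$, $s\in V$, are not all conjugate. Indeed, a conjugacy to a fixed map sends the roots into the finite set of its fixed points. Since $\zeta_1,\zeta_2,\zeta_3$ are constant, this allows only finitely many conjugacies and finitely many $\zeta$. By (K1), attracting cycles of arbitrarily large period occur.

If an attracting cycle of exact period $m$ has locally constant multiplier, then such a cycle exists on a Zariski open subset of $V$. A map of degree $D$ has at most $2D-2$ attracting cycles, so this happens for only finitely many $m$. Choose an attracting cycle of period $m\ge3$ with nonconstant multiplier.

Let $V'$ be the corresponding component of $\{(s,b):f_{i,s}^m(b)=b\}$, restricted to its smooth points of exact period $m$. The multiplier $\lambda$ is a nonconstant regular function on $V'$. Choose a point not lying over $E$ at which $|\lambda|<1$. Replace $V$ by the smooth locus of a component of the level set of $\lambda$ through this point. The dimension drops by one, and $b_i=b$ satisfies (i). Doing this for all $i\in J$ gives (i), and (ii) follows from (K4).

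No attractor is totally invariant, by the choice of $S$ and because $m\ge3$. So it has a preimage $c$ outside itself, and $c$ is not periodic. An orbit arriving at $c$ meets each critical point at most once on the way. Hence $c$ has at least $D^{n-2D+2}$ distinct preimages under the $n$-th iterate. Take $\ell_0$ large, and shrink $V$ to a Zariski open set over which the sets in (iii) are unramified coverings. $\square$

Put $W_0=V\times\mathbb C$ and $a(s,z)=z$, and write $T_i=T_{f_i}$. Restricting to a fiber $\{s\}\times\mathbb C$ and using (ii), we obtain

$$T_i\ne0,\quad\text{and}\quad T_i\text{ is not a multiple of }T_l\text{ on }W_0\text{ for }i\ne l.\tag{2.3}$$

A *test variety* is a variety with a morphism to $W_0$ having finite fibers. It carries the pulled-back families and marked points. By the conjugacy argument in the last proof, (K2) applies to each $(f_i,a)$ on every test variety of positive dimension.

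Suppose that $\Gamma$ is a connected, locally closed complex submanifold of a variety $W$, and that its Zariski closure has the same dimension. We denote by $\widehat\Gamma$ the smooth locus of the normalization of this closure. It contains $\Gamma$ as an open subset, and it is a test variety if $W$ is.

### Repellers and targets

Let $a(x_0)$ be prerepelling for a family $f$, so that $a_N(x_0)$ is a repelling point of some period $m$. Near $x_0$ this periodic point continues holomorphically as $q(x)$, with multiplier $\Lambda(x)$. Its Poincaré function $P_x:\mathbb C\to\mathbb P^1$ depends holomorphically on $x$, is locally invertible at $0$, and satisfies $P_x(0)=q(x)$ and $P_x(\Lambda(x)w)=f_x^m(P_x(w))$. Define $v$ near $x_0$ by $P_x(v(x))=a_N(x)$ and $v(x_0)=0$. Then

$$a_{N+nm}(x)=P_x(\Lambda(x)^nv(x)),\qquad n\ge0.\tag{2.4}$$

If $a$ is not persistently preperiodic, then $v\not\equiv0$.

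We call $x_0$ a *repeller* of $f$ if $dv(x_0)\ne0$. It is a *repeller of $f_1,\dots,f_r$* if $a(x_0)$ is prerepelling for each of them and $dv_1,\dots,dv_r$ are linearly independent at $x_0$.

A *target* at $x_0$ is a persistently preperiodic germ $c(x)=P_x(\beta(x))$, where $\beta$ is holomorphic, $\beta(x_0)\ne0$, and $\beta(x_0)$ is not a critical point of $P_{x_0}$. A *repelling target* is one that is a repelling periodic point. An *attracting target* is one that lands on an attractor.

**Lemma 2.2.** *Let $x_0$ be a point of a test variety at which $a$ is prerepelling for $f_i$. Then $f_i$ has a repelling target at $x_0$. For each attractor and each $\ell\ge\ell_0$, it also has a target that first reaches this attractor after exactly $\ell$ steps.*

*Proof.* Let $\mathcal P$ be the union of the forward orbits of the critical values of $f_{i,x_0}$. The omitted values and the critical values of $P_{x_0}$ lie in $\mathcal P$. By the implicit function theorem, every persistently preperiodic germ $c$ with $c(x_0)\notin\mathcal P\cup\{q(x_0)\}$ is a target.

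The set $\mathcal P$ contains only finitely many periodic points, which gives a repelling target. Each of the at most $2\deg f_i-2$ critical orbits contains at most one point that first reaches a given attractor after $\ell_0$ steps. So one of the sheets in Lemma 2.1(iii) is a target. Its iterated preimages lie outside $\mathcal P$ and move holomorphically, and they give the targets for $\ell>\ell_0$. $\square$

**Lemma 2.3.** *Let $f,g$ be families over a variety with a marked point $a$.*

(i) *If $a(x_0)$ is prerepelling for $f$ and $v\not\equiv0$, then $T_f\ne0$, and every neighborhood of $x_0$ contains a repeller of $f$.*

(ii) *Suppose that $T_g=cT_f\ne0$ and that $a(x_0)$ is preperiodic for both families. Then it is prerepelling for $f$ if and only if it is prerepelling for $g$.*

*Proof.* Call a measure on a disc *flat* if its mass on $\{|t|<\rho\}$ is $O(\rho^\alpha)$ as $\rho\to0$, for every $\alpha>0$.

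(i) Restrict to a disc centered at $x_0$ on which $v(t)=\gamma t^e+\cdots$, with $\gamma\ne0$. Choose $\rho_n$ with $\rho_n^e=\Lambda(0)^{-n}$. Since $n\rho_n\to0$,

$$\Lambda(\rho_n\tau)^nv(\rho_n\tau)\longrightarrow\gamma\tau^e\tag{2.5}$$

locally uniformly on $\mathbb C$. By (2.2) and (2.4), the pullback of $D^{N+nm}T_f$ under $t=\rho_n\tau$ converges to the pullback of the measure of maximal entropy of $f_{x_0}$ under $\tau\mapsto P_{x_0}(\gamma\tau^e)$. The support of the limit contains $0$, because $q(x_0)$ is in the Julia set. Thus

$$T_f(\{|t|<|\rho_n|\})\ge\kappa D^{-nm}$$

for some $\kappa>0$ and all large $n$. So $T_f$ is not flat on this disc, and in particular is nonzero.

Choose a repelling target $c=P(\beta)$; its construction in Lemma 2.2 works for any family. The zeros of $\gamma\tau^e-\beta(0)$ are simple. By (2.5), the function $\Lambda^nv-\beta$ has a simple zero $t_n\to0$. By (2.4), $a_{N+nm}$ meets $c$ transversally at $t_n$, so $t_n$ is a repeller.

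(ii) We show that if $a(x_0)$ lands on a nonrepelling cycle of $g$, then $T_g$ is flat on every disc centered at $x_0$. In this paragraph $a_n,N,m,D$ refer to $g$. Use a coordinate $w$ centered at the periodic point $a_N(x_0)$. For $\eta>0$ there are $\delta,C>0$ with

$$|a_N(t)|\le C|t|,\qquad |g_t^m(w)|\le(1+\eta)|w|+C|t|\qquad(|w|,|t|\le\delta).$$

By induction, $|a_{N+nm}(t)|\le\delta$ for $|t|\le r_n=\delta'(1+\eta)^{-n}$, with $\delta'>0$ independent of $n$. By (2.2), the measure $D^{N+nm}T_g$ has a potential on this disc that is bounded independently of $n$. Hence $T_g(\{|t|<r_n/2\})=O(D^{-nm})$. As $\eta$ is arbitrary, $T_g$ is flat.

If $a(x_0)$ is prerepelling for $f$, then $v\not\equiv0$ because $T_f\neq0$. The proof of (i) gives a disc on which $T_f$, and hence $T_g$, is not flat. So $a(x_0)$ is prerepelling for $g$. The converse follows by symmetry. $\square$

Let $x_0$ be a repeller of $f$ and $c=P(\beta)$ a target. In a small polydisc having $v$ as a coordinate, define the *slices*

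$$H_n=\{v=\beta\Lambda^{-n}\}.\tag{2.6}$$

The functions $\beta\Lambda^{-n}$ tend to zero together with their derivatives. So for large $n$ the slices are graphs over the remaining coordinates and tend to $\{v=0\}$. They are pairwise disjoint, since $\beta\ne0$ and $|\Lambda|>1$.

On $H_n$ we have $a_{N+nm}=c$, and this equation is transversal. In particular, $a$ is persistently preperiodic on $H_n$, but not on the ambient variety, by Lemma 2.3(i). Therefore $H_n$ lies in an algebraic hypersurface and $\widehat H_n$ is defined.

**Lemma 2.4.** *Let $f,g$ be families over a variety $W$ with a marked point $a$, and let $H_n$ be the slices of a target at a repeller $x_0$ of $f$. If $a$ is persistently preperiodic for $g$ on infinitely many $H_n$, then $T_g$ is a multiple of $T_f$ on $W$.*

*Proof.* It suffices to prove the conclusion on a nonempty Zariski open set. We may therefore replace $W$ by an affine neighborhood of $x_0$ in $\widehat\Gamma$, where $\Gamma\subset W\times\mathbb P^1$ is the graph of the target $c$. Now $W$ is affine and $c$ is a morphism.

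*Reduction to $\overline{\mathbb Q}$.* The objects $W,f,g,a,c$ are defined over a finitely generated extension of $\overline{\mathbb Q}$. So they extend to an affine variety $\mathcal W$ over $\overline{\mathbb Q}$, with a smooth morphism to a variety $\mathcal B$ over $\overline{\mathbb Q}$ whose fiber at a $\overline{\mathbb Q}$-generic point is $W$. The point $c$ remains persistently preperiodic. The germs $q,P,v,\beta$ extend to a neighborhood of $x_0$ in $\mathcal W$, and they define slices $\mathcal H_n$ extending $H_n$ near $x_0$.

Each $\mathcal H_n$ lies in an irreducible component $\mathcal Z_n$ of the hypersurface $\{a_{N+nm}=c\}$, and $\mathcal Z_n$ is defined over $\overline{\mathbb Q}$. Suppose that $g^j(a)=g^{j'}(a)$ on $H_n$. This equation defines a closed subset of $\mathcal Z_n$ over $\overline{\mathbb Q}$ whose generic fiber has dimension at least $\dim W-1$. That subset has dimension at least $\dim\mathcal W-1$, so it is all of $\mathcal Z_n$.

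The hypothesis thus holds on $\mathcal W$, and the conclusion on $\mathcal W$ restricts to $W$. We may assume that $W,f,g,a,c$ are defined over $\overline{\mathbb Q}$.

*Curves.* Let $C\subset W$ be a smooth irreducible curve over $\overline{\mathbb Q}$ that crosses $\{v=0\}$ transversally near $x_0$. By Lemma 2.3(i), $T_f\ne0$ on $C$. The curve meets every $H_n$ with $n$ large, so it contains infinitely many points where $a$ is preperiodic for both families. These points are algebraic, since $a$ is not persistently preperiodic for $f$ on $C$. Either $T_g=0$ on $C$, or (K3) applies to both families with the same sequence of points. In both cases

$$T_g=c_CT_f\quad\text{on }C,\qquad c_C\ge0.\tag{2.7}$$

This finishes the proof if $\dim W=1$.

*Higher dimension.* Put $e=\dim W-1$. Fix a regular map $h_0:W\to\mathbb C^e$ that vanishes and is a submersion at $x_0$, with zero curve transversal to $\{v=0\}$. Let $x_1\ne x_0$, and let $h_1:W\to\mathbb C^e$ be any regular map that vanishes and is a submersion at $x_1$.

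Apply Runge's theorem to a regular function separating $x_0$ from $x_1$. This gives regular functions $\chi_j$ tending uniformly to $1$ near $x_0$ and to $0$ near $x_1$. By Bertini's theorem, arbitrarily small perturbations of $\chi_jh_0+(1-\chi_j)h_1$ define smooth irreducible curves $C_j$ over $\overline{\mathbb Q}$. We choose them to converge to $\{h_0=0\}$ near $x_0$ and to $\{h_1=0\}$ near $x_1$.

On $\{h_0=0\}$, the measure $T_f$ charges every neighborhood of $x_0$, by the proof of Lemma 2.3(i). Hence the constants $c_{C_j}$ in (2.7) converge to a number $c_*$ determined by the germ of this curve at $x_0$. Passing to the limit near $x_1$ gives $T_g=c_*T_f$ on the germ of $\{h_1=0\}$.

In local coordinates given by regular functions, every complex line is of the form $\{h_1=0\}$. So the continuous local potentials of $T_g-c_*T_f$ are harmonic on all lines away from $x_0$, and hence pluriharmonic there. Neither current charges $x_0$, and the lemma follows. $\square$

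### From pairs to all the algorithms

The next lemma shows that fixing the fate of one algorithm creates no dependence between two others. The numbering of the algorithms in it is immaterial.

**Lemma 2.5.** *Let $r\ge1$, let $W$ be a test variety with $\dim W\ge r+1$, and let $x_0\in W$ be a repeller of $f_1,\dots,f_r$. Let $g$ be another of the algorithms, and suppose that $T_g$ is not a multiple of any of $T_1,\dots,T_r$ on $W$. Let $H_n$ be the slices of an attracting or repelling target of $f_1$. Then, for all large $n$, the current $T_g$ on $\widehat H_n$ is nonzero and is not a multiple of any of $T_2,\dots,T_r$.*

*Proof.* Work in a small polydisc with $v_1,\dots,v_r$ among the coordinates. Suppose that $T_g=0$ on infinitely many $\widehat H_n$. By (K2), $a$ is persistently preperiodic for $g$ on them. By Lemma 2.4, $T_g$ is a multiple of $T_1$ on $W$, a contradiction. This proves the first assertion.

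If the second fails, then $r\ge2$ and, after renumbering,

$$T_g=c_nT_2\ne0\quad\text{on }\widehat H_n\tag{2.8}$$

for all $n$ in an infinite set $I$. By Lemma 2.2, choose a target of $f_2$ of the *opposite type*: repelling if the target of $f_1$ is attracting, and attracting if it is repelling. By the first assertion, applied to $f_2$, this target has a slice $K$ of arbitrarily large index with $T_g\ne0$ on $\widehat K$. Fix such a slice.

For large $n\in I$, the intersection $Y_n=H_n\cap K$ is a connected manifold of dimension $\dim W-2\ge1$. Form $\widehat Y_n$ inside $\widehat H_n$. There $a$ is persistently preperiodic for $f_2$, so $T_2=0$. By (2.8), also $T_g=0$. By (K2), $a$ is persistently preperiodic for $g$ on $Y_n$.

A point of $K\cap\{v_1=0\}$ is a repeller of $f_1$ on $\widehat K$, and the $Y_n$ are slices at that point. Lemma 2.4, applied on $\widehat K$, gives

$$T_g=c'T_1\ne0\quad\text{on }\widehat K.\tag{2.9}$$

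Take $y\in Y_n$ with $n\in I$ large. The point $a(y)$ is preperiodic for $f_1$, $f_2$ and $g$. By (2.8) and Lemma 2.3(ii), it is prerepelling for $g$ exactly when it is prerepelling for $f_2$. By (2.9), it is prerepelling for $g$ exactly when it is prerepelling for $f_1$. But the targets have opposite types, so it is prerepelling for exactly one of $f_1,f_2$. This is a contradiction. $\square$

**Lemma 2.6.** *If $\dim W_0\ge2k-1$, then $W_0$ contains a repeller of $f_1,\dots,f_k$.*

*Proof.* By (2.3), (K2) and Lemma 2.3(i), there is a repeller of $f_1$. Suppose that there is a repeller of $f_1,\dots,f_r$, where $1\le r<k$, and put $g=f_{r+1}$.

By (2.3), we can apply Lemma 2.5 with a repelling target of $f_1$. The resulting slice contains a point with $v_2=\dots=v_r=0$, which is a repeller of $f_2,\dots,f_r$ on $\widehat H_n$. So the lemma applies again inside this slice, with one algorithm and one dimension fewer. After $r$ applications we obtain a submanifold $Y\subset W_0$ of codimension $r$ such that $T_g\ne0$ on $\widehat Y$. Each equation was transversal within the preceding slice. Hence every point of $Y$ is a repeller of $f_1,\dots,f_r$ in $W_0$.

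On $\widehat Y$ we have identities

$$f_i^{N_i+m_i}(a)=f_i^{N_i}(a),\qquad 1\le i\le r.\tag{2.10}$$

The multipliers $\lambda_i=(f_i^{m_i})'(f_i^{N_i}(a))$ are regular functions on $\widehat Y$. Let $Y^\circ\subset\widehat Y$ be the Zariski open set over which the equations (2.10) have independent differentials in $W_0$. It contains $Y$. Every point of $Y^\circ$ at which all $|\lambda_i|>1$ lies over a repeller of $f_1,\dots,f_r$.

By Baire's theorem, there is $y\in Y$ at which $a$ is not preperiodic for $g$. Let $Z$ be a component through $y$ of the fiber of $(\lambda_1,\dots,\lambda_r)$ in $Y^\circ$. Then

$$\dim Z\ge\dim W_0-2r\ge1.$$

By (K2), applied to the smooth locus of $Z$, there is $y'\in Z$ at which $a$ is prerepelling for $g$. All $|\lambda_i|$ exceed $1$ near $y'$. By Lemma 2.3(i), applied on $Y^\circ$, there is a repeller $y''$ of $g$ on $Y^\circ$ as near $y'$ as we wish.

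Near $y''$, the variety $Y^\circ$ maps into $\{v_1=\dots=v_r=0\}$, while the pullback of $dv_{r+1}$ is nonzero. So the image of $y''$ in $W_0$ is a repeller of $f_1,\dots,f_{r+1}$. $\square$

We can now prove the main result.

**Theorem 2.1.** *Assume conditions (A) and*

$$d\ge2k+|J|+1.$$

*Then there are a problem $(\zeta^0,z^0)\in S\times\mathbb C$ and $\varepsilon_0>0$ with the following property. For every neighborhood $U$ of $(\zeta^0,z^0)$ in $\mathbb C^d\times\mathbb C$ there is $n_0$ such that, for every admissible $\sigma$, all integers $n_1,\dots,n_k\ge n_0$ and every $\varepsilon\in(0,\varepsilon_0)$, the set $U$ contains a nonempty open set of problems on which*

(i) *$f_i$ has outcome $\sigma_i$ for every $i$;*

(ii) *$f_i$ has $\varepsilon$-count $n_i$ for every $i$ with $\sigma_i\ne0$.*

*In particular, if $d\ge3k+1$, then each of the $(d+1)^k$ outcome vectors of $k$ pairwise inequivalent algorithms occurs on a nonempty open set.*

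*Proof.* We have $\dim W_0=d-2-|J|\ge2k-1$. Let $x_0$ be the repeller given by Lemma 2.6, with data $N_i,m_i,\Lambda_i,P_i,v_i$. Let $(\zeta^0,z^0)$ be its image in $S\times\mathbb C$. Complete $v_1,\dots,v_k$ to local coordinates $(v,u)$ centered at $x_0$.

By Lemma 2.2, fix a target for each $i$, each attractor of $f_i$, and each $\ell$ with $\ell_0\le\ell<\ell_0+m_i$. These targets are finite in number. Given large $n_i$, write

$$n_i=N_i+\nu_im_i+\ell_i,\qquad \ell_0\le\ell_i<\ell_0+m_i.$$

Let $c_i=P_i(\beta_i)$ be the target that reaches the attractor indicated by $\sigma_i$ after exactly $\ell_i$ steps. Consider the system

$$u=0,\qquad v_i=\beta_i\Lambda_i^{-\nu_i}\quad(1\le i\le k).\tag{2.11}$$

Its right sides tend to zero with their derivatives as $\min n_i\to\infty$. By the contraction principle it has a solution $x$ when all $n_i$ are large, and $x\to x_0$. By (2.4), the $f_i$-orbit of $a(x)$ first reaches the prescribed attractor at step $n_i$.

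Let $\sigma_i\ne0$, and omit the index $i$. The points of the orbit before it reaches the root are among

$$f_x^l(a(x))\ \ (0\le l<N),\qquad f_x^l\big(P_x(\beta(x)\Lambda(x)^{-\nu})\big)\ \ (0\le l<m,\ \nu\ge1),\qquad f_x^l(c(x))\ \ (0\le l<\ell).$$

At $x=x_0$ none of these is a root. As $\nu\to\infty$, the points of the second group tend to the repelling cycle, uniformly in $x$. Hence there is $\varepsilon_0>0$ such that, for $x$ near $x_0$, all these points are at distance at least $\varepsilon_0$ from the roots. One $\varepsilon_0$ serves for all the chosen targets.

For large $n_0$, the image of the solution of (2.11) thus lies in the interior of $U$ and satisfies (i) and (ii). Both properties persist on a neighborhood of this problem in $S\times\mathbb C$. For (i) this is the stability of attracting cycles, and for (ii) it follows from finitely many strict inequalities. The last assertion is the case $J=\{1,\dots,k\}$. $\square$

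**Remark 2.1.**

1. For $k=1$ the bound $d\ge3k+1$ is McMullen's, and his cubic algorithm shows that it is sharp. We do not claim that it is sharp for larger $k$. It depends only on the number of algorithms, and not on their complexity.

2. No new algorithm is redundant in large degree. Suppose that $g$ is equivalent to none of $k$ given algorithms and $d\ge3k+3$. Then $g$ finds a root on an open set of problems where none of the others does. To see this, keep a maximal pairwise inequivalent subfamily of the given algorithms, adjoin $g$, and let $J$ index that subfamily.

3. Condition (a2) can often be read from the error equations. Suppose that at a root of a generic polynomial $f$ and $g$ have errors $Ce^m+\cdots$ and $C'e^{m'}+\cdots$, where $m,m'\ge2$ and $CC'\ne0$. Comparing local degrees in (2.1) gives $m^r=(m')^s$. If $m=m'$, then $r=s$, and comparing leading coefficients shows that $C/C'$ is a root of unity. So the algorithms are inequivalent if their orders have no common power, or if their orders agree and $|C|\not\equiv|C'|$.

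4. The theorem concerns complex polynomials and starting points. It gives no lower bound for the size of the open sets, so it does not exclude comparisons on average.

For two algorithms a smaller degree suffices, if the outcomes need not occur near one problem.

**Theorem 2.2.** *Assume conditions (A) with $k=2$ and $d\ge|J|+4$. Then every admissible outcome vector occurs on a nonempty open set of problems. Consequently, for $d\ge5$, any two algorithms satisfy exactly one of the following.*

(i) *They are equivalent, and they have the same basins for all $\zeta$ in a nonempty Zariski open set.*

(ii) *Each converges to a root on a nonempty open set of problems where the other tends to an attracting cycle containing no root.*

*Proof.* Here $\dim W_0\ge2$. Choose a repeller of $f_1$, as at the start of Lemma 2.6, and a target for the attractor indicated by $\sigma_1$. By (2.3) and Lemma 2.5 with $r=1$, some slice $H$ has $T_2\ne0$ on $\widehat H$. On $H$, an iterate of $a$ under $f_1$ equals a marked point of the chosen attractor. This identity is algebraic, so it holds on all of $\widehat H$.

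By (K2) and Lemma 2.3(i), $\widehat H$ contains a repeller of $f_2$. Choose a target there for the attractor indicated by $\sigma_2$, and a point on one of its slices. The corresponding problem has outcome vector $\sigma$, and so do all nearby problems.

For inequivalent algorithms and $d\ge5$, the choices $J=\{1\}$ and $J=\{2\}$ give (ii). Equivalent algorithms satisfy (i), as shown after (2.1). The two alternatives exclude each other. $\square$

## 3. EXAMPLES

**Example 3.1.** Apply (1.2) and (1.3) to a complex polynomial $p$ of degree $d\ge4$. Let $x^*$ be a simple root, $e=x_n-x^*$ and $c_j=p^{(j)}(x^*)/(j!\,p'(x^*))$. Scale $p$ so that $p'(x^*)=1$.

For (1.2), Taylor expansion gives

$$z_n-x^*=\left(c_2^3-c_2c_3+\tfrac19c_4\right)e^4+O(e^5),\qquad \tfrac12Q_n=1+(2c_2^2-c_3)e^2+O(e^3).$$

Hence $x_{n+1}-x^*=Ce^6+O(e^7)$, where

$$C=(2c_2^2-c_3)\left(c_2^3-c_2c_3+\tfrac19c_4\right).$$

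For (1.3), we find

$$z_n-x^*=\left(\tfrac12c_3-c_2^2\right)e^3+O(e^4),\qquad \frac1{3p'(x_n)}+\frac4{3Q_n}=1+2c_2(c_3-c_2^2)e^3+O(e^4).$$

Hence $x_{n+1}-x^*=C'e^6+O(e^7)$, where

$$C'=c_2\left(\tfrac12c_3-c_2^2\right)\left(3c_2^2-\tfrac52c_3\right).$$

The numbers $c_2,c_3,c_4$ vary independently, and only $C$ depends on $c_4$. By Remark 2.1(3), the algorithms are inequivalent. Table 1 lists the consequences.

| Degree | Behavior on a nonempty open set of problems | Source |
|---|---|---|
| $d\ge4$ | Each algorithm finds any root prescribed for it | Theorem 2.2 |
| $d\ge5$ | Either one fails while the other succeeds | Theorem 2.2 |
| $d\ge5$ | Both find the same root, and either one is faster by any prescribed number of steps | Theorem 2.1 |
| $d\ge6$ | Any of the $(d+1)^2$ outcome vectors | Theorem 2.2 |

TABLE 1. Comparison of (1.2) and (1.3).

**Example 3.2.** Add the methods of Newton and Halley, whose orders are $2$ and $3$. No two of $2,3,6$ have a common power, so the four algorithms are pairwise inequivalent. For $d\ge9$ and any fixed, sufficiently small tolerance, each of the $24$ rankings by iteration count occurs on an open set, with arbitrarily large margins and a common limit. For $d\ge13$, each of the $16$ subsets of the four algorithms is exactly the set of successful ones on some open set.

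**Example 3.3.** Let $X$ be a real Banach space of dimension at least two. Write $X=\mathbb C\oplus X'$ with $X'$ closed, and put $F(z,u)=(p(z),u)$. Wherever it is defined, a step of (1.2) or (1.3) sends $(z,u)$ to $(f(z),0)$, where $f$ is the corresponding scalar iteration.

By Example 3.1, there are a quintic $p$ and a closed disc on which (1.2) converges uniformly to a root while (1.3) tends to a cycle. After removing finitely many points of the disc, all inverses required by (1.2) exist along the orbits. So $X$ contains a ball of starting points from which (1.2) solves (1.1) and (1.3) does not. In the same way, there are a quintic and a ball for which the roles are reversed.

## 4. CONCLUSIONS

For locally convergent rational algorithms on complex polynomials of degree at least five, the set of solved problems cannot be enlarged without losing an open part of it. In degree at least $3k+1$, the outcomes of $k$ pairwise inequivalent algorithms obey no relation at all, and their iteration counts can be ranked in any order. In these degrees, a claim that one algorithm converges whenever an inequivalent one does requires a restriction on the problems, such as the conditions and balls of [1]. We leave open the least degree in which any $k$ pairwise inequivalent algorithms are independent.
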